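# A Short Proof That Permutation-Equivariant Weight-Space Networks Are Equally Expressive

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-space networks take the parameters of another neural network as input. Dayan, Eitan and Maron (2026) proved that five such architectures, three built from equivariant affine layers and two from message passing, approximate the same maps on every compact set of MLP weights. We give a shorter proof of this theorem at full strength. All five architectures reduce to pointwise functions and one kind of linear operation: summing over the parameters attached to a neuron. The reduction treats boundary and interior layers alike, and its only external ingredient is the universal approximation theorem for MLPs. With the Stone–Weierstrass theorem, it also gives short proofs of three universality theorems from the same work.

## 1. Introduction

The hidden neurons of an MLP can be reordered without affecting the function it computes. Architectures that process MLP weights build in this symmetry in two ways. Deep Weight Space networks (DWS; Navon et al., 2023) and Neural Functional Networks (HNP-NFN and NP-NFN; Zhou et al., 2023) use equivariant affine layers. Graph Metanetworks (GMN; Lim et al., 2024) and Neural Graph GNNs (NG-GNN; Kofinas et al., 2024) pass messages along the connections of the MLP.

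Dayan et al. (2026) showed that the choice makes no difference to approximation power. Their main theorem (Theorem 5.2, and Theorem D.6 for arbitrary feature dimensions) holds on every compact set of weights, including sets on which none of the five architectures is universal. The proof consists of four simulations, each of which tracks the tensors of one architecture inside the next.

**In this paper**, we pass through a minimal class, which we call *pooling networks*, and prove

$$
\text{pooling}\ \subseteq\ \text{NP-NFN},\ \text{GMN},\ \text{NG-GNN}\ \subseteq\ \text{DWS}=\text{HNP-NFN}\ \subseteq\ \text{pooling}.
$$

Each inclusion has one reason. First, every architecture can sum around a neuron. Second, every feature of a graph model can be stored equivariantly on the parameters. Third, two distinct parameters share at most one neuron, which determines the form of every equivariant matrix.

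**Contributions.**

1. **Expressive equivalence.** We prove the theorem for all depths, widths, feature dimensions and compact sets, for both invariant and equivariant networks.
2. **A description of the common class.** It is the closure of the pooling networks.
3. **Universality.** We deduce universality for function-space functionals and, in general position, for all continuous invariant and equivariant maps. No canonization map is needed.

## 2. Previous work

The only earlier proof of the equivalence that we know is that of Dayan et al. (2026). Its first simulation starts from the tables of equivariant blocks of Navon et al. (2023), works out one boundary block, and leaves the others to analogy. The second invokes the simulation of NP-NFN by GMN due to Lim et al. (2024). The third reproduces the bias nodes and global feature of a GMN inside an NG-GNN, in three phases. The fourth assembles an NG-GNN layer from DWS blocks. We use none of these results.

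We do keep several ideas from Dayan et al.: moving a sum through the MLP layer by layer, storing node features on weights, broadcasting invariant outputs, and naming neurons by their biases. As they do, we treat function-space functionals by simulating the forward pass, an idea of Navon et al. (2023).

Our other tools also have precedents. Equivariant matrices are described by orbits of index pairs in Ravanbakhsh et al. (2017), Hartford et al. (2018), Maron et al. (2019) and, for weight spaces, Zhou et al. (2024). Sverdlov et al. (2025) simplify the derivation of DWS layers using irreducible representations. Copying features to a larger orbit and averaging them back is the lifting and projection of Kondor and Trivedi (2018); Pacini et al. (2025a) compare hidden representations in a similar way. Geerts and Reutter (2022) analyze GNNs through a language of sums and pointwise functions. Our use of Stone–Weierstrass follows them and Azizian and Lelarge (2021), and is close to the entry-wise separation of Pacini et al. (2025b). What we add is the arrangement of these tools into the three inclusions above.

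## 3. Preliminaries

**Weight space.** Fix an MLP with $L\ge1$ layers and disjoint neuron sets $N_0,\dots,N_L$ of sizes $d_0,\dots,d_L\ge1$. We index each parameter by the set of neurons it touches, called its *position*. For $1\le\ell\le L$, the weight and bias positions form the *blocks*

$$
W_\ell=\{\{j,i\}: j\in N_{\ell-1},\ i\in N_\ell\},\qquad B_\ell=\{\{i\}: i\in N_\ell\}.
$$

Let $P$ be the union of all blocks. The weight space with $c$ channels is $\mathcal V^c=(\mathbb R^c)^P$, and $\mathcal V=\mathcal V^1$. A *pointwise map* applies one continuous function $\mathbb R^k\to\mathbb R^{k'}$ at every position.

**Weight-space symmetries.** Let $S=\prod_{\ell=0}^L\mathrm{Sym}(N_\ell)$, and let $G\le S$ be the subgroup fixing every input and output neuron. Both act on $P$, and on $\mathcal V^c$ by $(gv)(gp)=v(p)$. Orbits, invariance and equivariance refer to $G$ unless stated otherwise.

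The *label* of a neuron is its layer, together with its identity if it is an input or output neuron. Two positions lie in the same orbit exactly when their neurons have the same labels.

**General position.** The exclusion set $\mathcal E\subset\mathcal V$ consists of the weights in which two neurons of one hidden layer have equal biases. It plays no part in the main theorem.

## 4. Approximation framework

Let $\Pi=\{\text{DWS},\text{HNP-NFN},\text{NP-NFN},\text{GMN},\text{NG-GNN}\}$. We use the definitions of Dayan et al. (2026), recalled in Appendix A.1. These networks have unrestricted depth and width, and a continuous non-polynomial activation $\eta$.

**Definition 4.1.** Fix $c,c',n\ge1$, a compact set $K\subseteq\mathcal V^c$, and $\pi\in\Pi$. We write $\mathcal N^\pi_{\rm equi}(K)$ for the set of continuous maps $\mathcal V^c\to\mathcal V^{c'}$ that are uniform limits on $K$ of equivariant $\pi$-networks. The set $\mathcal N^\pi_{\rm inv}(K)$ is defined likewise, for maps to $\mathbb R^n$ and invariant $\pi$-networks.

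The *broadcast* of $F:\mathcal V^c\to\mathbb R^n$ is the map $\mathcal V^c\to\mathcal V^n$ that writes $F(v)$ at every position.

## 5. Expressive equivalence of weight-space networks

For $0\le\ell\le L$, let $T_\ell$ be the $P\times P$ matrix with $T_\ell(p,q)=1$ if $p$ and $q$ share a neuron of $N_\ell$, and $0$ otherwise. Thus

$$
(T_\ell f)(p)=\begin{cases}\sum_{q\ni i}f(q)&\text{if }p\cap N_\ell=\{i\},\\ 0&\text{if }p\cap N_\ell=\emptyset.\end{cases}
$$

**Definition 5.1 (pooling networks).** A *channel* is a map $\mathcal V^c\to\mathbb R^P$. Let $\mathcal A$ be the smallest set of channels that

1. contains the $c$ input channels and the constant indicator $\mathbf 1_O$ of each orbit $O\subseteq P$;
2. contains $\phi(f_1,\dots,f_k)$, evaluated pointwise, for continuous $\phi$ and $f_1,\dots,f_k\in\mathcal A$;
3. contains $T_\ell f$ for $f\in\mathcal A$ and $0\le\ell\le L$.

A *pooling network* is a finite tuple of members of $\mathcal A$.

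Members of $\mathcal A$ are continuous and equivariant. The set $\mathcal A$ is closed under linear combinations and products, and contains the indicator of every invariant subset of $P$.

**Theorem 5.2.** *For every compact $K\subseteq\mathcal V^c$ and all $\pi,\pi'\in\Pi$,*

$$
\mathcal N^\pi_{\rm equi}(K)=\mathcal N^{\pi'}_{\rm equi}(K),\qquad \mathcal N^\pi_{\rm inv}(K)=\mathcal N^{\pi'}_{\rm inv}(K).
$$

*The first class consists of the continuous maps that pooling networks approximate on $K$. The second consists of those whose broadcast they approximate on $K$.*

*Proof sketch.* Replacing MLPs by arbitrary continuous functions changes neither class, and it makes the three inclusions of Section 1 exact. The key to the last inclusion is that, between any two orbits, an equivariant matrix is a linear combination of the identity, the all-ones matrix and the $T_\ell$. The all-ones matrix can in turn be built from the $T_\ell$. Appendix A gives the complete proof.

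## 6. Expressive power of invariant and equivariant networks

We next recover Theorems 6.1, 6.3 and 7.4 of Dayan et al. (2026). Take $c=1$, and let $f_v$ be the function computed by the MLP with weights $v$ and a continuous activation $\sigma$.

**Theorem 6.1.** *Let $K\subseteq\mathcal V$ and $X\subseteq\mathbb R^{d_0}$ be compact, and let $\Psi:\mathcal C(X,\mathbb R^{d_L})\to\mathbb R^n$ be continuous. Then $v\mapsto\Psi(f_v)$ lies in $\mathcal N^\pi_{\rm inv}(K)$ for every $\pi\in\Pi$.*

**Theorem 6.2.** *Let $K\subseteq\mathcal V\setminus\mathcal E$ be compact and $\pi\in\Pi$. Then $\mathcal N^\pi_{\rm inv}(K)$ contains every continuous invariant map, and $\mathcal N^\pi_{\rm equi}(K)$ contains every continuous equivariant map.*

Both proofs, given in Appendix B, view $\mathcal A$ as an algebra of real functions on $K\times P$ and check which points it separates.

## 7. Conclusion

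The five architectures are equally expressive because each is generated by pointwise functions and sums around a neuron. This description also reduces universality to a separation check.

**Limitations and future work.** Like the original theorem, ours compares networks of unrestricted size, and the cost of passing between architectures deserves separate study. We do not revisit the results of Dayan et al. on attention-based models, transformer weights or function-space operators.

## A. Equivalence of the five architectures

### A.1 Network definitions

**DWS and HNP-NFN.** These are the same class: compositions $A_k\circ\eta\circ\dots\circ\eta\circ A_1$, where the $A_s$ are arbitrary $G$-equivariant affine maps between weight spaces.

**NP-NFN.** The affine maps must be $S$-equivariant, and a positional encoding is applied first. At each position it appends one-hot codes of the types of that position's neurons, padded with zeros for a bias. The types are "input $j$", "output $i$" and "hidden".

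**NG-GNN.** There is a node for each neuron and a pair of opposite directed edges for each weight. A node starts with a one-hot encoding of its label and with its bias, taken to be zero for inputs. An edge starts with its weight and one-hot codes of its layer and direction.

**GMN.** For each $\ell\ge1$ there is an additional node $\beta_\ell$, with its own label, joined in both directions to every neuron of $N_\ell$. Biases start on these edges instead of on nodes, and each edge is marked as a weight or a bias. There is also a global feature $u$, initially zero. A layer updates node, edge and global features through MLPs:

$$
h_i'=\phi_h\Big(h_i,\sum_{j\sim i}\phi_m(h_i,h_j,e_{ij},u),u\Big),\qquad
e_{ij}'=\phi_e(h_i,h_j,e_{ij},u),\qquad
u'=\phi_u\Big(\sum_i h_i,\sum_{ij}e_{ij},u\Big).
$$

An NG-GNN layer is the same without $u$.

**Readouts.** Dayan et al. leave the readouts implicit, and the proof covers the usual choices. An equivariant graph model reads each output parameter where the input parameter was stored: on its edge, in either fixed direction, or on its node for an NG-GNN bias.

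An invariant model sums or averages its final features over one or more fixed, nonempty, invariant sets of positions, nodes or edges, or reads $u$. It then applies an MLP head. This choice may be fixed separately for each architecture.

### A.2 Proof strategy and supporting lemmas

We first remove all approximation from the problem. An *ideal* $\pi$-network may use any continuous function in place of each MLP, and any pointwise map in place of each activation layer of an affine model. The next lemma is standard (compare Lim et al., 2023, Lemma 6).

**Lemma A.1.** *Ideal and ordinary $\pi$-networks approximate the same maps on every compact $K$.*

*Proof.* Ordinary networks are ideal. For the converse, we use the theorem of Leshno et al. (1993): for continuous non-polynomial $\eta$, every continuous map $\mathbb R^k\to\mathbb R^{k'}$ is a limit of one-hidden-layer MLPs, uniformly on compact sets.

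Substitute such MLPs into an ideal network. The results are ordinary networks. For the affine models, this holds because pointwise affine maps are $S$-equivariant and adjacent affine layers merge.

Convergence survives composition. Suppose that $F,H$ are continuous, $F_t\to F$ uniformly on $K$, and $H_t\to H$ uniformly on compact sets. The sets $F(K)$ and $F_t(K)$ eventually lie in one closed ball, on which $H$ is uniformly continuous. Hence $H_t\circ F_t\to H\circ F$ uniformly on $K$. ∎

Let $J$ be the all-ones $P\times P$ matrix, so that $Jf$ holds $\sum_q f(q)$ at every position.

**Lemma A.2.** *If $f\in\mathcal A$, then $Jf\in\mathcal A$.*

*Proof.* Splitting $f$ by indicators, we may assume that it is supported on $W_\ell\cup B_\ell$. At $\{j,i\}\in W_\ell$, with $j\in N_{\ell-1}$, the channel $T_{\ell-1}(\mathbf 1_{W_\ell}T_\ell f)$ has the value $\sum_{i'\in N_\ell}\sum_{q\ni i'}f(q)$. So it agrees with $Jf$ on $W_\ell$.

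Suppose that $h\in\mathcal A$ agrees with $Jf$ on $W_k$. Then $T_{k-1}(\mathbf 1_{W_k}h)/d_k$ agrees with $Jf$ on $W_{k-1}$, and $T_k(\mathbf 1_{W_k}h)/d_{k-1}$ does so on $B_k$ and $W_{k+1}$, whenever these blocks exist. Thus on each block some member of $\mathcal A$ agrees with $Jf$. Multiply these members by the block indicators and add. ∎

### A.3 Proof of the main theorem

*Proof of Theorem 5.2.* Propositions A.3, A.4 and A.5 below give, for every $\pi\in\Pi$,

$$
\text{pooling networks}\ \subseteq\ \text{ideal equivariant }\pi\text{-networks}\ \subseteq\ \text{ideal equivariant DWS networks}\ \subseteq\ \text{pooling networks}.
$$

These classes therefore coincide. The same propositions show that the ideal invariant $\pi$-networks are exactly the maps whose broadcast is a pooling network. Moreover, if a pooling network $f$ approximates a broadcast, then so does the pooling network $Jf/|P|$, which is itself a broadcast. Lemma A.1 now gives all the claims. ∎

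#### A.3.1 From pooling networks to each architecture

**Proposition A.3.** *For each $\pi\in\Pi$, every pooling network is an ideal equivariant $\pi$-network. If the broadcast of $F$ is a pooling network, then $F$ is an ideal invariant $\pi$-network.*

*Proof.* A pooling network is computed by appending the orbit indicators, appending channels one at a time by rules 2 and 3, and selecting the outputs. Rule 2 and the final selection are pointwise, so only the indicators and the $T_\ell$ need attention. Case distinctions on one-hot codes are allowed, since they can be written with sums and products.

*Affine models.* Each $T_\ell$ is $S$-equivariant, so an affine layer can append $T_\ell f$. A DWS layer can append the invariant constants $\mathbf 1_O$. An NP-NFN layer can append the block indicators, which together with the positional encoding determine the orbit.

*NG-GNN.* Keep the channels of each weight on both of its edges, and those of each bias on its node. Carry the one-hot codes along until the last layer. An update sees the labels of the neurons of its position, so it can append the orbit indicators. To append $T_\ell f$, set

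$$
z(i)=\sum_{q\ni i}f(q)\ \text{ for }i\in N_\ell,\qquad z(i)=0\ \text{ otherwise}.
$$

One layer computes $z$: each edge sends its value of $f$, and each node of $N_\ell$ adds its own value to the sum of messages, unless $\ell=0$. A second layer writes $(T_\ell f)(p)=\sum_{i\in p}z(i)$ at each position $p$.

*GMN.* First send each bias to its neuron as a message. Then run the NG-GNN construction, with zero messages on bias edges. Finally, copy each neuron's output to its bias edges.

*Invariant networks.* Compute the broadcast of $F$ as above. Every position, or every directed edge, now holds $F(v)$. In a graph model, let one more layer sum the edge features into the nodes, and into $u$ if present. Every vector given to the head is then a fixed positive multiple of $F(v)$, and the head rescales it. ∎

#### A.3.2 From each architecture to DWS

**Proposition A.4.** *For each $\pi\in\Pi$, ideal equivariant $\pi$-networks and broadcasts of ideal invariant $\pi$-networks are ideal equivariant DWS networks.*

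*Proof.* For the affine models, it suffices to note that $S$-equivariant affine layers, the positional encoding, and pooling followed by broadcasting are all $G$-equivariant affine maps. The head becomes a pointwise map.

For a graph model, let $Y$ be its set of *sites*: the nodes, the directed edges, and one site $*$ for $u$ and the head. The group $G$ acts on $Y$, fixing $*$ and the $\beta_\ell$. Pad features with zeros to a common length.

The network then alternates equivariant affine maps with pointwise maps on $Y$. Indeed, the input encoding, the readout, and all the copying and summing that assemble the arguments of $\phi_m,\phi_h,\phi_e,\phi_u$ and the head are equivariant and affine. Each of these functions acts on one kind of site, and so becomes pointwise once the indicators of the three kinds are appended.

It remains to move the pointwise maps from $Y$ to $P$. *Every site is fixed by the stabilizer of some position.* For an edge, take the position of its parameter. For a neuron, take any position containing it. For $\beta_\ell$ or $*$, take any position. These choices work because $G$ preserves layers, so the stabilizer of a position fixes each of its neurons.

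Choose orbit representatives $y_1,\dots,y_r$ of $Y$, and such positions $p_1,\dots,p_r$. Define the copying map $C:\mathbb R^Y\to(\mathbb R^P)^r$ by

$$
(Ch)_s(gp_s)=h(gy_s)\qquad(g\in G),
$$

with $(Ch)_s=0$ off the orbit of $p_s$. The stabilizer condition makes this well defined. Let $R:(\mathbb R^P)^r\to\mathbb R^Y$ assign to each site the average of the entries into which $C$ copies it. Both maps are linear and equivariant, and we apply them channel by channel.

All copies of a site hold the same value. Hence every pointwise map $\phi$ on $Y$ satisfies

$$
\phi=R\circ\phi^{(r)}\circ C,
$$

where $\phi^{(r)}$ is the pointwise map on $P$ that applies $\phi$ to each of the $r$ groups of channels. Substitute this identity throughout the network and merge adjacent affine maps. The result is an ideal DWS network. ∎

#### A.3.3 From DWS to pooling networks

**Proposition A.5.** *Every ideal equivariant DWS network is a pooling network.*

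*Proof.* Pointwise maps preserve $\mathcal A$. Each output channel of an equivariant affine layer has the form $b+\sum_k M_kf_k$, where the $f_k$ are its input channels, $b$ is a linear combination of orbit indicators, and the $M_k$ are equivariant matrices. So it suffices to show that $Mf\in\mathcal A$ whenever $f\in\mathcal A$ and $M(gp,gq)=M(p,q)$ for all $g,p,q$.

Fix orbits $O,O'\subseteq P$. We claim that the orbit of a pair $(p,q)\in O\times O'$ is determined by the set of layers in which $p$ and $q$ share a neuron. Let $(p',q')\in O\times O'$ have the same set. In each layer, send the neuron of $p$, if any, to that of $p'$, and the neuron of $q$, if any, to that of $q'$. The two neurons coincide exactly when their images do, so this assignment extends to a permutation of the layer. In layers $0$ and $L$ it moves nothing, because labels agree, and there we take the identity. The resulting element of $G$ proves the claim.

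Distinct positions share at most one neuron. Hence, on $O\times O'$, the matrix $M$ takes one value $\alpha$ on disjoint pairs, and one value $\alpha+\gamma_\ell$ on pairs $p\ne q$ that meet in $N_\ell$. We set a coefficient to zero if no such pair exists. The diagonal occurs only if $O=O'$, and both $M$ and each $T_\ell$ are constant on it. So, for a suitable $\delta$, the matrix $M$ agrees on $O\times O'$ with

$$
M_{O,O'}=\alpha J+\sum_{\ell=0}^L\gamma_\ell T_\ell+\delta I.
$$

Therefore $Mf=\sum_{O,O'}\mathbf 1_O\cdot M_{O,O'}(\mathbf 1_{O'}f)$, which lies in $\mathcal A$ by Lemma A.2. ∎

## B. Universal approximation

Let $x\in\mathcal A$ be the input channel. Write $(v,p)\sim(v',p')$ if $f(v)(p)=f(v')(p')$ for every $f\in\mathcal A$.

We use the Stone–Weierstrass theorem in the following form. Given a unital algebra of continuous real functions on a compact space, its uniform closure contains every continuous function that takes equal values at any two points the algebra does not separate. By Theorem 5.2, it therefore suffices to check that the target, broadcast if necessary, takes equal values at $\sim$-related points of $K\times P$.

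### B.1 Function-space functionals

*Proof of Theorem 6.1.* The target is continuous because $(v,\xi)\mapsto f_v(\xi)$ is uniformly continuous on compact sets.

Fix $\xi\in X$. Let $a_1$ equal $\xi_j$ on the weights leaving input neuron $j$, and zero elsewhere. It is a linear combination of orbit indicators. Define members of $\mathcal A$ by

$$
z_\ell=T_\ell\big(x\cdot(\mathbf 1_{W_\ell}a_\ell+\mathbf 1_{B_\ell})\big),\qquad a_{\ell+1}=\sigma(z_\ell).
$$

By induction, at every position containing $i\in N_\ell$, the channel $z_\ell$ holds the pre-activation of $i$ on input $\xi$. For an output neuron $i$, its bias position forms an orbit $O$ by itself, and $J(\mathbf 1_Oz_L)$ equals $f_v(\xi)_i$ everywhere. Thus $(v,p)\sim(v',p')$ implies $f_v=f_{v'}$ on $X$, and so $\Psi(f_v)=\Psi(f_{v'})$. ∎

### B.2 Invariant functionals and equivariant operators

*Proof of Theorem 6.2.* An equivariant target, or the broadcast of an invariant one, takes equal values at $(v,p)$ and $(gv,gp)$. So it suffices to show that any points $(v,p)\sim(v',p')$ of $K\times P$ lie in one orbit.

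Consider the pooling network

$$
\lambda=\Big((\mathbf 1_O)_O,\ T_1(\mathbf 1_{B_1}x),\ \dots,\ T_{L-1}(\mathbf 1_{B_{L-1}}x)\Big).
$$

The vector $\lambda(v)(q)$ records the orbit of $q$ and the biases of its hidden neurons. Since $v\notin\mathcal E$, it determines $q$.

For every continuous $\phi$, the channel $J\phi(\lambda,x)$ lies in $\mathcal A$. A continuous function can take arbitrary values on a finite set, so the multisets

$$
\{\!\{(\lambda(v)(q),v(q)):q\in P\}\!\}\quad\text{and}\quad\{\!\{(\lambda(v')(q),v'(q)):q\in P\}\!\}
$$

are equal. In particular, each hidden layer has the same biases in $v$ and $v'$, up to order.

Replacing $(v',p')$ by a $G$-translate preserves $\sim$, so we may assume that the hidden biases agree neuron by neuron. Then $\lambda(v)=\lambda(v')$, and this function on $P$ is injective. Equality of the multisets gives $v=v'$, and $\lambda(v)(p)=\lambda(v')(p')$ gives $p=p'$. ∎
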